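# Instance-optimal estimation of all modes and their merge tree from noisy queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner adaptively queries noisy values of an $s$-Hölder function on $[0,1]^d$. It must locate every local maximum, plateaus included, and estimate to within $\epsilon$ their heights and the levels at which they merge. We determine the query complexity of this task function by function, for all $d\ge1$ and $s>1$, with no assumption on the critical points. One procedure attains our lower bound up to a logarithm that cannot be avoided in general, and up to a constant when the failure probability is at most $\epsilon$.

Guarantees based on uniform estimation require order $\epsilon^{-2-d/s}$ observations. For Morse functions and $s\ge2$, we show that the whole tree costs order $\epsilon^{-2}$, the same order as a single function value.

## 1 Introduction

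The global maximum is often only part of what one wants to know about an unknown function $f$. When $f$ is a reward surface or a negative energy, one also asks where the other local optima are, and how far one must descend to travel between them. This information is recorded by the *merge tree*, the hierarchy of connected components of the superlevel sets of $f$. For a density it is called the cluster tree.

For the global maximum, the value of adaptive queries is well understood. Regions where $f$ is low are discarded early, and the cost is governed by the size of the near-optimal sets. This principle does not apply to the merge tree. A low region may contain a mode, or the only route between two modes. Moreover, whether a saddle matters depends on routes arbitrarily far from it, through regions that the learner has already stopped sampling. To our knowledge, the instance-dependent cost of estimating the tree has remained open.

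We settle this question. At each scale $h$ we define a set $E_h(f)$ of approximate *summits* and approximate *passes*. The cost is the sum, over dyadic $h\ge\epsilon^{1/s}$, of $h^{-2s}$ times the packing number of $E_h(f)$. Theorem 1 gives a procedure that pays this cost, up to the logarithm mentioned above, knowing only the Hölder class and the noise level. Theorem 2 shows that every learner that is correct on the class pays it, even a learner designed for the particular $f$. Modes and passes may be degenerate, may have any shape, and may be infinite in number.

The main tool is a localized stability inequality (Lemma 1). It bounds the error in merge heights by the error near modes and passes alone, so that paths through coarsely estimated regions can still be used at fine precision.

### Related Work

• Cluster trees have mostly been studied under passive sampling [1, 2]. Eldridge, Belkin and Wang [3] introduced the merge distortion metric, on which our loss is based, and bounded it by the sup-norm error. Wang, Lu and Rinaldo [4] showed that the minimax rates for Hölder densities are the sup-norm rates. Bubenik et al. [5] estimate persistence diagrams of regression functions through sup-norm regression. In our setting this approach uses order $\epsilon^{-2-d/s}\log(1/\epsilon)$ observations for every $f$. Theorem 1 is never worse in order, and saves a factor of up to $\epsilon^{-d/s}$.

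• Instance-dependent bounds for adaptive queries are known for the global maximum. They go back to zooming algorithms [6, 7]. Higher smoothness is treated by Minsker [8] and by Wang, Balakrishnan and Singh [9]. The height of a single nondegenerate maximum of a sufficiently smooth function can be estimated at the parametric rate [10].

Closest to our formulation is the work of Bachoc, Cesari and Gerchinovitz [11]. They characterize, up to a logarithm, the cost of certifying the maximum of each Lipschitz function from exact evaluations. Single level sets [12] and multiple change points on an interval [13] have also been studied. None of these tasks involves the connectivity of level sets. A finite analogue of our problem is the identification of a maximum spanning tree from noisy edge weights [14], where the graph is given in advance.

• We borrow several techniques. Comparing connectivity at two nearby levels is the pruning device of [15, 2]. Jiang and Kpotufe [16] combine it with a tolerance of the size of the estimation error, so that a whole *modal-set* (a connected set on which $f$ is locally maximal) is retained. Our test uses tolerances in both of these ways. Proving stability along a straight line between two functions follows Cohen-Steiner, Edelsbrunner and Harer [17]. Our lower bound uses the standard change of measure for bandits [18].

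## 2 Overview of Results

### 2.1 Basic Setup and Definitions

Let $\mathcal X=[0,1]^d$, with its relative topology. For a point or set $S$, write $B(S,\rho)=\{x\in\mathcal X:\operatorname{dist}(x,S)\le\rho\}$.

Fix $s>1$, and put $r=\lceil s\rceil-1$ and $k=\min\{r,2\}$. Thus $k<s$. The class $\Sigma(L)$ consists of the $f\in C^r(\mathcal X)$ with
$$[f]_s:=\sup_{x\ne y}\frac{\|D^rf(x)-D^rf(y)\|}{|x-y|^{s-r}}\le L,$$
where $\|\cdot\|$ is the operator norm. After rescaling, we assume $f\in\Sigma(1)$.

At step $t$ the learner chooses $x_t\in\mathcal X$ as a possibly randomized function of the past. It observes $Y_t=f(x_t)+\xi_t$, where the $\xi_t$ are independent $N(0,\sigma^2)$. It stops after $\tau$ queries. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,s,\sigma$.

**Definition 1.** Let $g$ be continuous on $\mathcal X$. A **cluster** at level $\lambda$ is a connected component of $\{g>\lambda\}$. The clusters, ordered by inclusion, form the **merge tree**. The **merge height** of $u$ and $v$ is
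$$m_g(u,v)=\sup_{\gamma}\ \min_{x\in\gamma}g(x),$$
where $\gamma$ ranges over paths from $u$ to $v$. A **mode** is a local maximizer of $g$, strict or not.

We have $m_g(u,u)=g(u)$. Also, $m_g(u,v)>\lambda$ exactly when $u$ and $v$ share a cluster at level $\lambda$. Consequently,
$$m_g(u,v)=\mu,\quad m_g(u,u')>\mu,\quad m_g(v,v')>\mu\quad\Longrightarrow\quad m_g(u',v')=\mu. \tag{1}$$
Every cluster contains a mode, namely any maximizer of $g$ over its closure.

**Definition 2.** An answer is a set $S\subseteq\mathcal X$ with a function $\widehat m:S\times S\to\mathbb R$. It is **$\epsilon$-correct** for $f$ if $S$ contains every mode of $f$ and $|\widehat m-m_f|\le\epsilon$ on $S\times S$. A learner is **$(\epsilon,\delta)$-valid** if, for every $f\in\Sigma(1)$, it stops with an $\epsilon$-correct answer with probability at least $1-\delta$.

We also control a standard distance between whole trees. Two merge trees are *$\epsilon$-interleaved* if there are maps in both directions that send clusters at level $\lambda$ to clusters at level $\lambda-\epsilon$, commute with inclusions, and compose to the inclusions from level $\lambda$ to level $\lambda-2\epsilon$. For continuous functions on $\mathcal X$, this implies that their degree-zero persistence diagrams are within bottleneck distance $\epsilon$ [19].

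The tree changes only at the following points.

**Definition 3.** A point $x$ is a **pass** of $g$ if every neighborhood of $x$ meets at least two clusters at level $g(x)$. Modes and passes are called **essential**.

If $x$ is not essential, every small enough neighborhood of $x$ meets exactly one cluster at level $g(x)$. In particular, a nondegenerate saddle is not essential if its ascending sides are already joined at a higher level.

### 2.2 Estimating the Merge Tree

Essential points are unstable under noise, so we relax both notions. For $g\in C^k(\mathcal X)$, let $P_xg$ be its Taylor polynomial of degree $k$ at $x$.

**Definition 4.** Let $h>0$. A point $x$ is an **$h$-summit** of $g$ if there is a vector $w$ with $|w|\le h^{s-1}$ such that
$$P_xg(y)\le g(x)+\langle w,y-x\rangle+h^{s-2}|y-x|^2\qquad\text{for all }y\in\mathcal X\text{ near }x. \tag{2}$$
It is an **$h$-pass** if there is a path $\gamma\subseteq B(x,h)$, with endpoints $u$ and $v$, such that
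$$\min_\gamma g\ge m_g(u,v)-h^s,\qquad \min\{g(u),g(v)\}\ge m_g(u,v)+(h/4)^s. \tag{3}$$
Let $E_h(g)$ be the set of all $h$-summits and $h$-passes.

For $s\le2$, convexity of $\mathcal X$ makes (2) equivalent to
$$\langle\nabla g(x)-w,\,y-x\rangle\le0\qquad\text{for all }y\in\mathcal X. \tag{2'}$$
An interior point is an $h$-summit exactly when $|\nabla g(x)|\le h^{s-1}$ and, if $s>2$, also $\nabla^2g(x)\preceq2h^{s-2}I$. Every mode is an $h$-summit for all $h$.

Condition (3) says that every route from $u$ to $v$ must descend, and that a route near $x$ is almost as good as the best route anywhere in $\mathcal X$.

Put $h_j=2^{-j}$, and let $J$ be the largest $j$ with $h_j^s\ge\epsilon$. Fix a $C^2$ function $\pi\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. Let $M=M(d,s)\ge\sqrt d$ be a large integer, chosen in Appendix A, and put $\ell_j=h_j/M$.

> **Algorithm 1 (Summits and Passes).** Set $A_0=\mathcal X$ and $\hat f_{-1}=0$. For $j=0,\dots,J$:
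>
> 1. Let $G_j=\ell_j\mathbb Z^d\cap B(A_j,9h_j)$. For each $y\in G_j$, take a lattice cube in $\mathcal X$ of side $\ell_j$ with vertex $y$. Query each point of the equispaced $(r+1)^d$-point grid of this cube
> $$n_j=\Big\lceil2\sigma^2\ell_j^{-2s}\log\frac{4(r+1)^d|G_j|(J-j+1)^2}{\delta}\Big\rceil$$
> times. Interpolate the averages by a polynomial $p_y$ of degree at most $r$ in each variable.
> 2. With $\pi_y=\pi((\cdot-y)/\ell_j)$, set $\hat f_j=\hat f_{j-1}+\sum_{y\in G_j}\pi_y\,(p_y-\hat f_{j-1})$.
> 3. Set $A_{j+1}=A_j\cap B\big(E_{2h_j}(\hat f_j),\,2h_j\big)$.
>
> Return $S=A_J$ and $\widehat m=m_{\hat f_J}$.

Step 3 computes merge heights using all of $\hat f_j$, including regions where its error is far larger than $h_j^s$. The analysis must show that this does no harm.

### 2.3 Optimality Results

**Definition 5.** Let $N_j(f)$ be the largest number of points of $E_{h_j}(f)$ at mutual distance at least $h_j$. The **complexity** of $f$ at accuracy $\epsilon$ is
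$$H(f,\epsilon)=\sum_{j=0}^J N_j(f)\,h_j^{-2s}.$$
We also write $N^*=\max_{0\le j\le J}N_j(f)$.

Since $1\le N_j\le Ch_j^{-d}$, we always have $c\,\epsilon^{-2}\le H(f,\epsilon)\le C\epsilon^{-2-d/s}$.

**Main theorems.** Throughout, $0<\epsilon\le8^{-s}$ and $0<\delta\le1/16$.

**Theorem 1.** *For every $f\in\Sigma(1)$, the following hold with probability at least $1-\delta$. Algorithm 1 returns an $\epsilon$-correct answer, the merge trees of $f$ and $\hat f_J$ are $\epsilon$-interleaved, and*
$$\tau\le C\,H(f,\epsilon)\log(N^*/\delta).$$

**Theorem 2.** *Let $0<\kappa<1$ and $f\in\Sigma(1-\kappa)$. If an $(\epsilon,\delta)$-valid learner satisfies $\mathbb P_f(\tau\le n)\ge1/2$, then*
$$n\ge c_\kappa\,H(f,\epsilon)\log(1/\delta),$$
*where $c_\kappa>0$ depends only on $d,s,\sigma,\kappa$. By Markov's inequality, $\mathbb E_f\tau$ is at least half this bound.*

The constants do not depend on $f$. The two bounds match up to a constant if $N^*$ stays bounded. They also match for every $f\in\Sigma(1-\kappa)$ if $\delta\le\epsilon$. In the remaining cases they differ by at most $C\log(1/\epsilon)$. The next result shows that this factor cannot be removed in general, and that adaptive queries are needed.

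**Proposition 1.** *Let $\epsilon$ be small enough.*

*(a) For every $(\epsilon,\delta)$-valid learner, some $f\in\Sigma(1/2)$ has $\mathbb P_f\big(\tau\le cH(f,\epsilon)\log(1/\epsilon)\big)<1/2$.*

*(b) Suppose a learner chooses $n$ query points before seeing any value. If it is $\epsilon$-correct with probability at least $1-\delta$ on every smooth $f\in\Sigma(1)$ whose only critical point is a nondegenerate maximum, then $n\ge c\,\epsilon^{-2-d/s}\log(1/\delta)$.*

**Remark 1.** The Hölder class is assumed known, and our constants can grow rapidly with $d$. We count queries only and make no claim about running time.

## 3 Analysis Overview

The analysis has three steps.

- *Localization.* Merge heights depend only on the values of a function near its essential points.
- *Transfer.* An approximately essential point of one function is close to an approximately essential point of any nearby function.
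- *Sensitivity.* Near any point of $E_h(f)$, a perturbation of width $O(h)$ and height $O(h^s)$ changes the correct answer.

**Lemma 1 (Localization).** *Let $g_0,g_1$ be continuous, and put $g_\theta=(1-\theta)g_0+\theta g_1$. Suppose a compact set $A$ contains the essential points of $g_\theta$ for all $\theta\in[0,1]$. Then*
$$|m_{g_1}(u,v)-m_{g_0}(u,v)|\le\max_A|g_1-g_0|\qquad\text{for all }u,v\in A.$$

Fix $\eta=\eta(s)>0$ so small that
$$1+2\eta\le2^{s-k},\qquad \tfrac12-2\eta\ge2^{-s},\qquad \eta\le2^{-s}. \tag{4}$$
Call $g,g'\in C^k(\mathcal X)$ **$h$-close** on a set $S$ if $\|D^a(g-g')\|\le\eta h^{s-a}$ on $S$ for $0\le a\le k$, and $|m_g-m_{g'}|\le\eta h^s$ on $S\times S$. Functions that are $h$-close are also $2h$-close.

**Lemma 2 (Transfer).** *Let $g,g'$ be $h$-close on $B(x,2h)$. If $x$ is essential for $g$, or if $x\in E_h(g)$, then $B(x,2h)$ meets $E_{2h}(g')$.*

**Lemma 3 (Sensitivity).** *There is $K=K(d,s,\kappa)$ with the following property. Let $f\in\Sigma(1-\kappa)$, $x\in E_h(f)$ and $(h/4)^s>2\epsilon$. Then there is $g\in\Sigma(1)$ such that $g=f$ outside $B(x,Kh)$, $\|g-f\|_\infty\le Kh^s$, and no answer is $\epsilon$-correct for both $f$ and $g$.*

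These lemmas are proved in Appendices B, C and E.

*Proof idea of Theorem 1.* Let $V_j$ be the set of functions that approximate $f$ at scale $h_i$ near $A_i$, for every $i\le j$. We show by induction that $A_j$ contains the essential points of *every* member of $V_j$. Since $V_j$ is convex, Lemma 1 then shows that its members have nearly equal merge heights near $A_j$. Transfer from an arbitrary member to $\hat f_j$ shows that step 3 loses no essential point, which continues the induction. Transfer from $\hat f_j$ to $f$ shows that step 3 keeps only points near $E_{4h_j}(f)$, which bounds the cost. The full proof is in Appendix D.

*Proof idea of Theorem 2.* By Lemma 3, a valid learner spends order $h^{-2s}\log(1/\delta)$ queries near each point of $E_h(f)$. One query could serve several scales. However, the costs grow geometrically as $h$ decreases, so a disjoint family of these neighborhoods carries a constant fraction of the total. The full proof is in Appendix E.

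## 4 Examples

Call $f\in C^\infty(\mathcal X)$ *Morse–Bott* if its critical set is a finite disjoint union of closed connected submanifolds, with Hessian nondegenerate in the normal directions. To exclude boundary effects, we also require a positive inward normal derivative on each closed face of $\mathcal X$. Morse functions are the case where all critical manifolds are points.

**Corollary 1.** *Let $f$ be Morse–Bott. Let $\bar m$ be the largest dimension of a critical manifold, and $m$ the largest dimension of one that contains an essential point. As $\epsilon\to0$, with constants depending on $f$,*
$$H(f,\epsilon)\asymp\begin{cases}\epsilon^{-2-m/s},&s>2,\\[2pt] \epsilon^{-2-[d-(s-1)(d-\bar m)]/s},&1<s\le2.\end{cases}$$
*If $f\in\Sigma(1-\kappa)$ is Morse and $s\ge2$, then $N^*$ is bounded and the query complexity is $\Theta(\epsilon^{-2}\log(1/\delta))$.*

The proof is in Appendix G. For $s>2$, a ring of maxima costs $\epsilon^{-2-1/s}$ in every ambient dimension. A circular valley that separates two clusters in the plane costs the same. A ring of minima in three dimensions separates nothing, and does not affect the exponent. At the other extreme, a function that is constant on some ball has $H\asymp\epsilon^{-2-d/s}$, since every point inside the ball is a summit.

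**Conclusion.** The cost of finding all modes and their merge tree is determined by the packing numbers of approximate summits and passes. This holds for each function in the interior of the Hölder ball, and a single elimination procedure attains it up to an unavoidable logarithm.

## A Supporting Lemmas

Away from summits, one can gain height over a short distance.

**Lemma 4 (Climbing).** *Let $g\in C^k(\mathcal X)$ have no $h$-summit in $B(u,h)$, and let $\lambda<g(u)$. Then some path in $B(u,h)\cap\{g>\lambda\}$ leads from $u$ to a point $u'$ with $g(u')\ge g(u)+h^s/2$.*

*Proof.* Put $G(y)=g(y)-\frac12h^{s-2}|y-u|^2$. Suppose $z\in B(u,h)$ is a mode of $G$. With $w=h^{s-2}(z-u)$, we have $|w|\le h^{s-1}$ and
$$g(y)\le g(z)+\langle w,y-z\rangle+\tfrac12h^{s-2}|y-z|^2$$
for $y$ near $z$. This gives (2') if $k=1$. If $k=2$ it gives (2), because $P_zg(y)=g(y)+o(|y-z|^2)$. So $z$ would be an $h$-summit. Hence $G$ has no mode in $B(u,h)$.

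Let $U$ be the component containing $u$ of the open set $\{y\in\mathcal X:|y-u|<h,\ G(y)>\lambda\}$. Let $u'$ maximize $G$ over $\overline U$. Then $G(u')\ge G(u)>\lambda$, and $u'\notin U$ because $u'$ is not a mode. Therefore $|u'-u|=h$, which gives $g(u')\ge g(u)+h^s/2$.

The set $U$ is path connected, and a short segment in $B(u,h)\cap\{G>\lambda\}$ joins it to $u'$. Since $g\ge G$, this gives the required path. ∎

For $0\le j\le J$, define the convex set
$$V_j=\Big\{g\in C^k(\mathcal X):\ \|D^a(g-f)\|\le\tfrac\eta2h_i^{s-a}\text{ on }B(A_i,8h_i)\ \text{ for all }0\le i\le j,\ 0\le a\le k\Big\}.$$
These sets contain $f$ and decrease with $j$.

**Lemma 5 (Estimation).** *If $M=M(d,s)$ is large enough, then with probability at least $1-\delta$ we have $\hat f_j\in V_j$ for all $j\le J$.*

*Proof.* Condition on the rounds before $j$. By the Gaussian tail bound and a union bound, all averages of round $j$ are within $\ell_j^s$ of their means, except with probability $\delta/(2(J-j+1)^2)$. These probabilities sum to less than $\delta$. Assume that no exception occurs. In the rest of this proof, constants depend only on $d,s$ and the fixed function $\pi$, and not on $M$ or $j$.

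Let $y\in G_j$, and let $T$ be the Taylor polynomial of $f$ of degree $r$ at $y$. On $\mathcal X\cap(y+[-\ell_j,\ell_j]^d)$ we have $\|D^a(f-T)\|\le C\ell_j^{s-a}$ for $a\le k$. Interpolation reproduces $T$, and the interpolated data differ from $T$ by at most $C\ell_j^s$. Rescaling and equivalence of norms on polynomials therefore give $\|D^a(p_y-f)\|\le C\ell_j^{s-a}$ on the same set.

Put $\chi_j=\sum_{y\in G_j}\pi_y$ and $b_j=\sum_{y\in G_j}\pi_y(p_y-f)$. The supports of the $\pi_y$ have bounded overlap, so
$$\|D^a\chi_j\|\le C\ell_j^{-a},\qquad\|D^ab_j\|\le C\ell_j^{s-a}.$$
The error $e_j=\hat f_j-f$ satisfies $e_j=(1-\chi_j)e_{j-1}+b_j$.

Since $\sqrt d\,\ell_j\le h_j$, we have $\chi_j=1$ on $B(A_j,8h_j)$. In particular $\chi_0\equiv1$ and $e_0=b_0$. For $j\ge1$,
$$\operatorname{supp}\chi_j\subseteq B(A_j,10h_j)\subseteq B(A_{j-1},5h_{j-1}).$$
Thus $e_{j-1}=b_{j-1}$ on a neighborhood of $\operatorname{supp}\chi_j$. The product rule gives $\|D^ae_j\|\le C\ell_j^{s-a}$ on $\operatorname{supp}\chi_j$. Outside this support, $e_j=e_{j-1}$.

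Now let $i\le j$ and $x\in B(A_i,8h_i)$. Let $i'\in[i,j]$ be the last round with $x\in\operatorname{supp}\chi_{i'}$. Then
$$\|D^ae_j(x)\|\le C\ell_{i'}^{s-a}\le CM^{-(s-k)}h_i^{s-a}.$$
As $s>k$, we can choose $M$ with $CM^{-(s-k)}\le\eta/2$. ∎

## B Localization Results

*Proof of Lemma 1.* Put $\varphi=g_1-g_0$ and fix $b>\max_A|\varphi|$. The open set $O=\{\varphi<b\}$ contains $A$. Fix $\theta\in[0,1)$, and write $g=g_\theta$ and $\lambda=m_g(u,v)$. We claim that
$$m_{g+t\varphi}(u,v)\le\lambda+tb\qquad\text{for all small }t>0. \tag{5}$$

If $\lambda=g(u)$, then $m_{g+t\varphi}(u,v)\le g(u)+t\varphi(u)\le\lambda+tb$. The case $\lambda=g(v)$ is the same. Otherwise $u$ and $v$ lie in different clusters of $g$ at level $\lambda$. Let $U$ be the cluster of $u$, and let $W$ be the union of all other clusters at that level. These are disjoint open sets, and $v\in W$.

Consider the compact sets $U'=\overline U\setminus O$ and $W'=\overline W\setminus O$. A point with $g>\lambda$ lies in exactly one of $\overline U,\overline W$. So does a point outside $O$ with $g=\lambda$: it is not essential, so its small neighborhoods meet exactly one cluster at level $\lambda$. Hence $U'$ and $W'$ partition $\{g\ge\lambda\}\setminus O$.

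As $\zeta\downarrow0$, the compact sets $F_\zeta=\{g\ge\lambda-\zeta\}\setminus O$ decrease to $U'\cup W'$. Choose disjoint open neighborhoods of $U'$ and $W'$. For some $\zeta>0$ they cover $F_\zeta$. They then split it into disjoint compact sets $F_U\supseteq U'$ and $F_W\supseteq W'$.

We have $\overline U\cap F_W\subseteq U'\cap F_W=\emptyset$, and likewise $\overline W\cap F_U=\emptyset$. Therefore neither of the sets $U\cup F_U$ and $W\cup F_W$ meets the closure of the other. So no path in $U\cup W\cup F_\zeta$ joins $u$ to $v$.

Take $t>0$ with $t\|\varphi-b\|_\infty\le\zeta$, and suppose $g(y)+t\varphi(y)>\lambda+tb$. If $y\in O$, then $g(y)>\lambda$, so $y\in U\cup W$. If $y\notin O$, then $y\in F_\zeta$. Thus no path in $\{g+t\varphi>\lambda+tb\}$ joins $u$ to $v$, which proves (5).

The function $\theta\mapsto m_{g_\theta}(u,v)$ is $\|\varphi\|_\infty$-Lipschitz. By (5), its derivative is at most $b$ wherever it exists. Hence $m_{g_1}(u,v)-m_{g_0}(u,v)\le b$. Exchange $g_0$ and $g_1$, and let $b\downarrow\max_A|\varphi|$. ∎

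## C Transfer Results

*Proof of Lemma 2.* Suppose first that $B(x,2h)$ contains an $h$-summit $z$ of $g$, with vector $w$. Put $w'=w+\nabla(g'-g)(z)$. By (4), $|w'|\le(1+\eta)h^{s-1}\le(2h)^{s-1}$. If $k=1$, condition (2') holds for $g'$ and $w'$. If $k=2$, inequality (2) holds for $g'$ and $w'$ with quadratic coefficient $(1+\eta/2)h^{s-2}\le(2h)^{s-2}$. So $z$ is a $2h$-summit of $g'$.

Suppose now that $B(x,2h)$ contains no $h$-summit of $g$. Then $x$ is a pass or an $h$-pass of $g$. In both cases there is a path in $B(x,h)$, with endpoints $u,v$ and $\mu=m_g(u,v)$, such that
$$g\ge\mu-h^s\text{ on the path},\qquad g(u),g(v)>\mu.$$
For an $h$-pass this follows from (3). For a pass, take $u$ and $v$ close to $x$ in different clusters at level $g(x)$, so that $\mu\le g(x)$, and join them by a segment.

Apply Lemma 4 at $u$ and at $v$ with $\lambda=\mu$. This extends the path, within $B(x,2h)\cap\{g>\mu\}$, to endpoints $u',v'$ with $g(u'),g(v')\ge\mu+h^s/2$. By (1), $m_g(u',v')=\mu$.

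By closeness, $\mu'=m_{g'}(u',v')$ is within $\eta h^s$ of $\mu$. Along the extended path,
$$g'\ge\mu'-(1+2\eta)h^s\ge\mu'-(2h)^s.$$
At its endpoints,
$$g'\ge\mu'+(\tfrac12-2\eta)h^s\ge\mu'+(2h/4)^s.$$
Hence $x$ is a $2h$-pass of $g'$. ∎

Taking $g=g'=f$ shows that $E_h(f)\subseteq B(E_{2h}(f),2h)$. A volume comparison then gives
$$N_{j+1}(f)\le CN_j(f). \tag{6}$$

## D Theorem 1

Work on the event of Lemma 5.

**No essential point is lost.** We prove the following statement by induction on $j\le J$:
$$A_j\text{ contains every essential point of every }g\in V_j. \tag{$\mathrm I_j$}$$
It holds for $j=0$, since $A_0=\mathcal X$. Assume $(\mathrm I_j)$. As $V_j$ is convex, Lemma 1 applies to any two of its members with $A=B(A_j,8h_j)$. Together with the definition of $V_j$, this gives
$$\text{any two members of }V_j\text{ are }h_j\text{-close on }B(A_j,8h_j). \tag{7}$$
Let $x$ be essential for some $g\in V_{j+1}\subseteq V_j$. Then $x\in A_j$. By (7) and Lemma 2, applied to $g$ and $\hat f_j$, the ball $B(x,2h_j)$ meets $E_{2h_j}(\hat f_j)$. So $x\in A_{j+1}$, which proves $(\mathrm I_{j+1})$.

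**Correctness.** By $(\mathrm I_J)$, the set $A_J$ contains all modes of $f$ and of $\hat f_J$. Since $h_J^s<2^s\epsilon$, (7) and (4) give $|m_f-m_{\hat f_J}|\le\epsilon$ on $A_J\times A_J$. The answer is therefore $\epsilon$-correct.

For the interleaving, let $U$ be a cluster of $f$ at level $\lambda$. It contains a mode, so $U\cap A_J\ne\emptyset$. All $u,v\in U\cap A_J$ satisfy $m_{\hat f_J}(u,v)>\lambda-\epsilon$. Map $U$ to the unique cluster of $\hat f_J$ at level $\lambda-\epsilon$ that contains $U\cap A_J$. Define the reverse map in the same way. Under each map, the image of a cluster contains that cluster's points in $A_J$. Hence the maps commute with inclusions and compose to inclusions.

**Number of queries.** Let $j<J$ and $x\in A_{j+1}$. There is $z\in E_{2h_j}(\hat f_j)$ with $|z-x|\le3h_j$. Since $x\in A_j$, we have $B(z,4h_j)\subseteq B(A_j,8h_j)$. Apply Lemma 2 at $z$ to $\hat f_j$ and $f$, with $h=2h_j$. It gives
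$$A_{j+1}\subseteq B\big(E_{4h_j}(f),\,7h_j\big).$$
The set $E_{h_i}(f)$ is covered by $N_i$ balls of radius $h_i$. Therefore $|G_j|\le CN_{j'}$, where $j'=\max\{j-3,0\}$. For $j<3$ this holds because $|G_j|\le C$. It follows that
$$\tau\le C\sum_{j=0}^JN_{j'}\,h_j^{-2s}\Big(\log\frac{N^*}\delta+\log(J-j+1)\Big).$$
The terms containing $\log(N^*/\delta)$ sum to at most $CH\log(N^*/\delta)$. The same bound covers the terms containing $\log(J-j+1)$ for which $J-j+1\le N^*$. In each remaining term, $i=J-j+1$ exceeds $N_{j'}$. These terms sum to at most
$$Ch_J^{-2s}\sum_{i\ge1}i^2\,4^{-s(i-1)}\le CH.\qquad∎$$

## E Theorem 2

Fix a smooth, radial, radially nonincreasing $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on the unit ball and $0$ outside the ball of radius $2$. Given a center $x$, write $\psi_\rho(y)=\psi((y-x)/\rho)$. If $Q$ is a homogeneous polynomial of degree $a\le2$ with coefficients bounded by $1$, scaling gives
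$$[\psi_\rho\,Q(\cdot-x)]_s\le C\rho^{a-s}. \tag{8}$$

*Proof of Lemma 3.* Let $q$ be a large integer depending on $d,s,\kappa$. In each case below, $g-f$ is supported within distance $Kh$ of $x$ and bounded by $Kh^s$, with $K$ depending only on $q$ and $s$.

*Case 1: $x$ is an $h$-pass.* Put $g=f+2h^s\psi_{qh}$. By (8), $[g-f]_s\le Cq^{-s}\le\kappa$.

Let $\gamma,u,v$ be as in (3), and let $\mu=m_f(u,v)$. Choose $\lambda$ with $\mu+2\epsilon<\lambda<\mu+(h/4)^s$. Let $u^*$ and $v^*$ be modes of $f$ in the clusters of $u$ and $v$ at level $\lambda$. By (1), $m_f(u^*,v^*)=\mu$.

We have $g\ge f$ everywhere, and $g\ge\mu+h^s>\lambda$ on $\gamma$. Hence $m_g(u^*,v^*)>\lambda>\mu+2\epsilon$. An answer that is correct for $f$ has $u^*,v^*\in S$, so it cannot be correct for $g$.

In the other two cases we construct $g$ with a mode at $x$ and $g(x)=f(x)+h^s$. An answer that is correct for $g$ then has $x\in S$ and $\widehat m(x,x)>f(x)+\epsilon$, so it is not correct for $f$.

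*Case 2: $x$ is an $h$-summit with vector $w$, and $s>2$.* Put
$$g(y)=f(y)+\psi_{qh}(y)\big(h^s-\langle w,y-x\rangle-2h^{s-2}|y-x|^2\big).$$
By (8), $[g-f]_s\le C(q^{-s}+q^{1-s}+q^{2-s})\le\kappa$. By (2) and $f(y)=P_xf(y)+o(|y-x|^2)$, the point $x$ is a mode of $g$.

*Case 3: $x$ is an $h$-summit with vector $w$, and $s\le2$.* We first make $f$ affine near $x$, spreading the change over $q$ scales to preserve the Hölder bound. Write $\alpha=s-1$, $\rho(y)=|y-x|$ and $R=f-P_xf$. Then $|R|\le\rho^s$ and $|\nabla R|\le\rho^\alpha$. Put
$$\chi=\frac1q\sum_{i=1}^q\psi_{2^ih},\qquad f_1=f-\chi R.$$
The summands of $\chi$ vary on annuli with disjoint interiors, so $\|D^a\chi\|\le C/(q\rho^a)$ for $a=1,2$. Also,
$$\nabla f_1=\nabla f(x)+(1-\chi)\nabla R-R\nabla\chi.$$
Take $y,z\in\mathcal X$ with $0<\rho(y)\le\rho(z)$, and let $\Delta=|y-z|$. Since $\chi$ is radial, the values of $(1-\chi)\nabla R$ at $y$ and $z$ differ by at most
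$$(1-\kappa)\Delta^\alpha+\frac Cq\log\Big(1+\frac\Delta{\rho(y)}\Big)\rho(y)^\alpha\le\Big(1-\kappa+\frac Cq\Big)\Delta^\alpha.$$
Here we used $\log(1+t)\le t^\alpha/\alpha$.

The field $F=R\nabla\chi$ satisfies $|F|\le C\rho^\alpha/q$ and $\|DF\|\le C\rho^{\alpha-1}/q$. If $\Delta\ge\rho(z)/2$, the first bound gives $|F(y)-F(z)|\le C\Delta^\alpha/q$. Otherwise $\rho\ge\Delta$ on the segment $[y,z]$, and the second bound gives the same conclusion. By continuity these estimates extend to $y=x$. Thus $[f_1]_s\le1-\kappa/2$ for large $q$.

Now put $g=f_1+\psi_{qh}\,(h^s-\langle w,\cdot-x\rangle)$. By (8), $[g-f_1]_s\le Cq^{1-s}\le\kappa/2$. Near $x$, the function $g$ is affine with gradient $\nabla f(x)-w$. By (2'), $x$ is a mode of $g$. ∎

*Proof of Theorem 2.* Constants may now depend on $\kappa$. Interrupt the learner after $n$ queries if it has not stopped. Let $\mathcal E$ be the event that it has stopped with an answer that is $\epsilon$-correct for $f$. Then $\mathbb P_f(\mathcal E)\ge7/16$.

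Since $\epsilon\le8^{-s}$, we have $J\ge3$. For $0\le j\le J-3$, we have $(h_j/4)^s\ge2^s\epsilon>2\epsilon$. For each such $j$, choose $N_j$ points $x$ of $E_{h_j}(f)$ at mutual distance at least $h_j$. Give each ball $B=B(x,Kh_j)$ the weight $h_j^{-2s}$, and let $T_B$ be the number of queries made in $B$.

Fix such a ball, and take $g$ from Lemma 3. Validity gives $\mathbb P_g(\mathcal E)\le\delta$. The chain rule for relative entropy and data processing yield
$$\frac{K^2h_j^{2s}}{2\sigma^2}\,\mathbb E_fT_B\ \ge\ \mathrm{KL}(\mathbb P_f\|\mathbb P_g)\ \ge\ \frac7{16}\log\frac1\delta-\log2\ \ge\ \frac3{16}\log\frac1\delta. \tag{9}$$
So $\mathbb E_fT_B$ is at least $c\log(1/\delta)$ times the weight of $B$.

Go through the balls from the finest scale to the coarsest. Select a ball if it is disjoint from those already selected. Every ball then meets a selected ball of the same or a finer scale.

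A selected ball of scale $j$ meets at most $C$ balls of each scale $i\le j$, because their centers are $h_i$-separated and lie within $2Kh_i$ of its center. The total weight of these balls is at most $C\sum_{i\le j}h_i^{-2s}\le Ch_j^{-2s}$. The selected balls therefore carry a constant fraction of the total weight. Since they are disjoint,
$$n\ \ge\sum_{B\text{ selected}}\mathbb E_fT_B\ \ge\ c\log\frac1\delta\,\sum_{j=0}^{J-3}N_jh_j^{-2s}.$$
By (6), the last sum is at least $cH(f,\epsilon)$. ∎

## F Proposition 1

By (8), we can choose $\rho=C\epsilon^{1/s}$ such that the bump $3\epsilon\psi_\rho$ has Hölder seminorm at most $1/4$.

*Proof of (a).* Place $N\asymp\epsilon^{-d/s}$ such bumps $\varphi_1,\dots,\varphi_N$ in $\mathcal X$ with disjoint supports. For $\omega\in\{0,1\}^N$, the function $f_\omega=\sum_i\omega_i\varphi_i$ lies in $\Sigma(1/2)$. Each of the $N$ centers is a mode of $f_\omega$, so a correct answer determines $\omega$.

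Let $n$ be the largest integer with $9n\epsilon^2/\sigma^2\le(N\log N)/16$. Suppose $\mathbb P_{f_\omega}(\tau\le n)\ge1/2$ for every $\omega$. Truncate or pad the learner so that it makes exactly $n$ queries. It then recovers a uniformly random $\omega$ with probability at least $7/16$.

The likelihood factorizes over the bumps. Given the data, the $\omega_i$ are therefore independent, with log-odds
$$\Lambda_i=(\omega_i-\tfrac12)T_i+Z_i,\qquad T_i=\sigma^{-2}\sum_t\varphi_i(x_t)^2,\qquad Z_i=\sigma^{-2}\sum_t\xi_t\varphi_i(x_t).$$
Since $\mathbb EZ_i^2=\mathbb ET_i$, we have $\mathbb E|\Lambda_i|\le\mathbb ET_i+\frac12$. Also $\sum_iT_i\le9n\epsilon^2/\sigma^2$. So for large $N$, the average $\bar\Lambda=N^{-1}\sum_i|\Lambda_i|$ has mean at most $(\log N)/8$. With probability at least $3/4$ it is at most $(\log N)/2$.

On that event, Jensen's inequality bounds the posterior probability of any single $\omega$ by
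$$\prod_i\Big(1-\frac1{1+e^{|\Lambda_i|}}\Big)\le\exp\Big(-\frac N2e^{-\bar\Lambda}\Big)\le e^{-\sqrt N/2}.$$
The recovery probability is thus at most $1/4+e^{-\sqrt N/2}<7/16$, a contradiction. Finally, $n\ge c\,\epsilon^{-2-d/s}\log(1/\epsilon)\ge cH(f_\omega,\epsilon)\log(1/\epsilon)$ for every $\omega$. ∎

*Proof of (b).* By averaging over $x\in[1/4,3/4]^d$, there is an $x$ for which $B(x,2\rho)$ contains at most $Cn\epsilon^{d/s}$ query points in expectation. Put $f=-c|\cdot-x|^2$ and $g=f+3\epsilon\psi_\rho$. For small $c$, both functions lie in $\Sigma(1)$. The only critical point of each is a nondegenerate maximum at $x$, and no answer is correct for both. As in (9),
$$Cn\epsilon^{d/s}\cdot\epsilon^2\ge\mathrm{KL}(\mathbb P_f\|\mathbb P_g)\ge c\log(1/\delta).\qquad∎$$

## G Morse–Bott Functions

*Proof of Corollary 1.* Constants may depend on $f$, and $h$ is small. Let $Z$ be the critical set. It lies in the interior of the cube, and normal nondegeneracy gives $|\nabla f(x)|\asymp\operatorname{dist}(x,Z)$.

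**Step 1: $E_h(f)\subseteq B(Z,\,C\max\{h,h^{s-1}\})$.** Near the boundary, an inward coordinate derivative exceeds $h^{s-1}$, so there is no $h$-summit. Elsewhere an $h$-summit has $|\nabla f|\le h^{s-1}$.

For passes, suppose $\operatorname{dist}(x,Z)\ge C_1h$, and put $\beta=|\nabla f(x)|$. Let $e$ be an inward coordinate direction if $x$ is in a fixed small neighborhood of the boundary, and the gradient direction otherwise. Then $\langle\nabla f(x),e\rangle\ge c_0\beta$ for a constant $c_0>0$. Let $t=4h/c_0$. For $u,v\in B(x,h)$, the polygonal path through $u,\ u+te,\ v+te,\ v$ lies in $\mathcal X$, and $\nabla f=\nabla f(x)+O(h)$ along it.

If $C_1$ is large, $f$ increases from $u$ to $u+te$ and from $v$ to $v+te$. On the middle segment $f\ge f(x)+3\beta h-O(h^2)$, which exceeds $f(u)\le f(x)+\beta h+O(h^2)$. So $m_f(u,v)=\min\{f(u),f(v)\}$, and $x$ is not an $h$-pass.

**Step 2: $s\le2$.** Here $E_h(f)$ also contains $B(Z,ch^{s-1})$. A volume comparison gives $N_j\asymp h_j^{(s-1)(d-\bar m)-d}$. Summing over $j$ gives the second formula.

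**Step 3: $s>2$.** Let $Y$ be a critical manifold, at level $\lambda$. By the Morse–Bott lemma, near each point of $Y$ there are coordinates $(y_0,y_+,y_-)$ in which $f=\lambda+|y_+|^2-|y_-|^2$. In a product neighborhood, $\{f>\lambda\}$ has at most two components, and the closure of each contains all nearby points of $Y$. The set of clusters at level $\lambda$ that touch a point of $Y$ is therefore locally constant along $Y$. So either all points of $Y$ are essential, or none is.

If all are essential, Lemma 2 with $g=g'=f$ gives $Y\subseteq B(E_h(f),h)$. Together with Step 1, this shows that $Y$ contributes order $h^{-\dim Y}$ to the packing number.

If none is essential, fix $z\in Y$. As $z$ is not a mode, $\nabla^2f(z)$ has a positive eigenvalue. Choose $\rho$ so small that $B(z,2\rho)$ contains no $h$-summit for any $h\le\rho$, and meets only one cluster at level $\lambda$. The compact set
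$$F=B(z,2\rho)\cap\{f\ge\lambda+\rho^s/4\}$$
lies in that cluster. By compactness, it lies in a single cluster at some level $\lambda'>\lambda$.

Let $u,v\in B(z,\rho)$ have values in $(\lambda-\rho^s/4,\lambda')$. Lemma 4 at scale $\rho$ joins each of them to $F$ by a path that descends arbitrarily little. Hence $m_f(u,v)=\min\{f(u),f(v)\}$. A fixed neighborhood of $z$ therefore misses $E_h(f)$ for all small $h$. By compactness, so does a fixed neighborhood of $Y$.

Thus $N_j\asymp h_j^{-m}$, and summing over $j$ gives the first formula. For Morse $f$ and $s\ge2$, Steps 2 and 3 give $N_j\le C$. Theorems 1 and 2 then give the last claim. ∎
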